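# Generalization Analysis of Neural Matrix and Tensor Completion: When Do Weighting and Depth Matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the distribution-free sample complexity of ReLU networks which complete a matrix or a tensor from learned embeddings of its indices. There are $q$ indices with $n$ values each, all widths are unrestricted, and weight decay bounds the product of the Frobenius norms by $\mathcal M$. For $\sqrt n\le\mathcal M\le n$, the sample complexity is $\widetilde\Theta(\mathcal M\sqrt n+\mathcal M^{2-2/\kappa})$. Here $\kappa=2q$ for one hidden layer and $\kappa=\lfloor (q+2)^2/4\rfloor$ for any fixed larger number of hidden layers. We also give matching bounds for all other $\mathcal M\ge1$. Weighting the embeddings by the sampling marginals changes the answer to $\widetilde\Theta(\mathcal M\sqrt n+\mathcal M^2/n)$. Thus weighting brings no polynomial gain for matrices, in contrast with Schatten quasi-norm regularization, but it does for every $q\ge3$. A second hidden layer increases capacity polynomially exactly when $q\ge4$, and further layers never do. This saturation is specific to weight decay and fails under path norm constraints.

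## 1. Introduction

Matrix Completion (MC) is the task of predicting the entries of a matrix from a random sample of them. Under norm constraints, its difficulty depends on the sampling distribution. For a linear factorization of depth $d$ with weight decay, Ledent & Alves (2024) prove a distribution-free sample complexity of $\widetilde O(r^{1-1/d}n^{1+1/d})$, where $r$ is a rank-like quantity. Weighting the rows and columns by their marginals reduces this to $\widetilde O(rn)$.

The same work studies *neural encodings*, which apply a network to a concatenation of trainable row and column embeddings (Dziugaite & Roy, 2015; He et al., 2017). Its Theorems C.8 and C.9 give sample complexities of $\widetilde O(d_0n+r^2)$ with weighted embeddings and $\widetilde O(d_0n+nr^2)$ without. Here $r$ is a product of norms and $d_0$ is the width of the layer which follows the embeddings. The authors point out that these bounds capture no rank sparsity, because of the parametric term $d_0n$.

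This raises a question. *When the widths are unrestricted, does a neural encoding need its embeddings to be weighted, and does the answer depend on depth, as it does for linear factorizations?* We answer it for any number $q$ of indices, or *fields*. Matrices correspond to $q=2$, and recommender systems often add further fields such as time or location (Cheng et al., 2016). Our contributions are as follows:

- We determine the sample complexity of unweighted neural encodings for every fixed $q$ and depth, every $n$ and every norm constraint (Theorem 3.1).
- We determine the sample complexity of weighted encodings (Theorem 3.3). The two answers agree for $q=2$ and differ polynomially for $q\ge3$.
- For matrices, we extend the upper bound to general networks. For the unweighted class of Ledent & Alves (2024) with zero first reference matrix, this replaces $\widetilde O(d_0n+nr^2)$ by $\widetilde O(nr)$ (Proposition 3.4).
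- We show that taking convex hulls at each layer increases capacity polynomially (Proposition 3.5), so peeling alone cannot prove Theorem 3.1. Our proof compresses the whole ellipsoid of neurons available at each layer (Lemma C.3).

**Table 1:** Distribution-free sample complexity for $\mathcal M=r\sqrt n$ and $1\le r\le\sqrt n$, tight up to logarithmic factors. The best previous width-free bound we know of is $nr^2$ in every row (Golowich et al., 2018).

| Embeddings | Fields | Hidden layers | Sample complexity |
|---|---|---|---|
| Weighted | any | any | $nr$ |
| Unweighted | $2$ | any | $nr$ |
| Unweighted | $3$ | any | $nr+(nr^2)^{5/6}$ |
| Unweighted | $q$ | $1$ | $nr+(nr^2)^{1-1/(2q)}$ |
| Unweighted | $q$ | $\ge2$ | $nr+(nr^2)^{1-1/\lfloor(q+2)^2/4\rfloor}$ |

## 2. Related Works

**Non-uniform Sampling in Matrix Completion:** Srebro & Salakhutdinov (2010) showed that a small, heavily sampled block can defeat the trace norm. Shamir & Shalev-Shwartz (2014) found its distribution-free rate, and Foygel et al. (2011) analyzed the smoothed weights used below. Ledent & Alves (2024) treat Schatten quasi-norms by *parametric interpolation*, which counts parameters for the large part of a model and uses norms for the rest. Our upper bounds follow this principle and use a version of their Lemma E.3.

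**Norm-based Bounds for Networks:** Applied to indicator inputs, peeling gives a sample complexity of $O(\mathcal M^2)$ (Neyshabur et al., 2015; Golowich et al., 2018). Parkinson et al. (2023) show that linear input layers bias a network towards low rank. Ledent et al. (2025) exploit low-rank weights in bounds which depend polynomially on the widths.

**Bounds for Learned Embeddings:** Xu et al. (2021) give a bound for neural collaborative filtering in terms of the largest embedding norm and the Frobenius norms of the layers. It has the form of a bound for fixed inputs, and our lower bounds show that a term in $n$ is needed for uniformity over the embeddings. Papageorgiou (2026) treats several categorical fields by counting parameters. We are not aware of earlier matching bounds for these classes.

## 3. Main Results

**Notation and Setting:** We observe $N$ i.i.d. pairs $(\xi^o,y_o)$ from an arbitrary distribution, where $\xi^o\in[n]^q$ and $q\ge2$. The loss $\mathrm l$ takes values in $[0,1]$ and is $1$-Lipschitz in the prediction. For a loss which is bounded by $\mathcal B$ and $\ell$-Lipschitz, replace $\mathcal M$ by $\ell\mathcal M/\mathcal B$ and multiply the error bounds by $\mathcal B$. We write $\mathrm l(\Psi)$ and $\hat{\mathrm l}(\Psi)$ for the population and empirical risks, and $\widehat{\mathfrak R}$ for the empirical Rademacher complexity.

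Value $z$ of field $f$ has an embedding $u_{f,z}$. With $\rho$ denoting the ReLU, a neural encoding with $L-1\ge1$ hidden layers is

$$\Psi(\xi)=W_L\,\rho\big(W_{L-1}\cdots\rho(W_1x(\xi))\cdots\big),\qquad x(\xi)=\mathrm{concat}(u_{1,\xi_1},\dots,u_{q,\xi_q}).$$

The class $\mathcal N_{q,L}(\mathcal M)$ consists of all such encodings, of any finite widths and embedding dimensions, with

$$\Big(\sum_{f,z}\|u_{f,z}\|^2\Big)^{1/2}\prod_{l=1}^L\|W_l\|_{\mathrm{Fr}}\le\mathcal M. \tag{1}$$

By homogeneity, this is also the class obtained by bounding the sum of all squared parameters by $(L+1)\mathcal M^{2/(L+1)}$.

Let $p_{f,z}$ be the marginals and let $\tilde p_{f,z}=\frac12p_{f,z}+\frac1{2n}$. The weighted class $\widetilde{\mathcal N}_{q,L}(\mathcal M)$ is defined by (1) with $n\tilde p_{f,z}\|u_{f,z}\|^2$ in place of $\|u_{f,z}\|^2$. The two classes coincide under uniform marginals. A class *shatters* a set of entries if it realizes every $\pm1$ labeling of that set exactly.

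**Logarithmic Factors:** Throughout, $q$ and $L$ are fixed and $\mathcal M\ge1$. We write $a\lesssim b$ for $a\le C\ln^C(3nN\mathcal M)\,b$, where $C$ depends only on $q$ and $L$. In the lower bounds, the logarithms involve only $n$.

**Remark on the Rank-like Quantity:** Consider a tensor $r^{-1/2}\sum_{i\le r}v^i_1\otimes\dots\otimes v^i_q$ with sign vectors $v^i_f$. Each summand is a parity of $q$ bits, so the tensor is represented with $r$ bits per embedding, $O(r)$ neurons and $\mathcal M=O(r\sqrt n)$. This explains the notation of Table 1.

### 3.1. Sample Complexity with Unweighted Embeddings

For $1\le t\le q-1$, define

$$D_t=\min\Big\{\mathcal M^{2-\frac{2}{(t+1)(q-t+1)}},\ \big(\mathcal M^{2t}n^{q-t}\big)^{\frac1{t+1}}\Big\}.$$

Call $t$ *admissible* if $t=1$, or if $L\ge3$ and $1\le t\le q-1$. Set

$$D=\min\Big\{\mathcal M^2,\ n^q,\ \max\Big(\mathcal M\sqrt n,\ \max_{t\text{ admissible}}D_t\Big)\Big\}. \tag{2}$$

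**Theorem 3.1.** *(a) Every sample satisfies $\widehat{\mathfrak R}(\mathrm l\circ\mathcal N_{q,L}(\mathcal M))\lesssim\sqrt{D/N}$. Hence, with probability at least $1-\delta$,*

$$\sup_{\Psi\in\mathcal N_{q,L}(\mathcal M)}|\mathrm l(\Psi)-\hat{\mathrm l}(\Psi)|\lesssim\sqrt{\frac{D+\ln(1/\delta)}{N}}.$$

*(b) The class shatters a set of $\gtrsim D$ entries. For the clipped absolute loss, every learning algorithm has expected excess risk $\gtrsim\min(1,\sqrt{D/N})$ under some distribution.*

The first expression in $D_t$ is the smaller one whenever $\mathcal M^2\le n^{q-t+1}$. Maximizing $(t+1)(q-t+1)$ therefore gives a simpler formula.

**Corollary 3.2.** *If $\sqrt n\le\mathcal M\le n$, then $D=\max(\mathcal M\sqrt n,\ \mathcal M^{2-2/\kappa})$, where $\kappa=2q$ for $L=2$ and $\kappa=\lfloor(q+2)^2/4\rfloor$ for $L\ge3$.*

**Remark:** Formula (2) is the same for all $L\ge3$. For $q\le3$ it is also the same for $L=2$. Indeed, when $q=3$ we have $D_2\le D_1$ for $\mathcal M\le n^2$, and $D=n^3$ for larger $\mathcal M$. For $q\ge4$ the two values of $\kappa$ differ. For instance, when $q=4$ and $\mathcal M=n$, the second hidden layer raises the sample complexity from $n^{7/4}$ to $n^{16/9}$.

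*Sketch of proof of Theorem 3.1.* The full proof is in Appendices A and B. Put $\gamma=\mathcal M^2/D$. At most $\gamma$ embeddings per field are *heavy*, in the sense that their squared norm exceeds $D$. Entries without heavy embeddings are handled by a cover of the embedding table in spectral norm, which produces the term $\mathcal M\sqrt n$.

Heavy embeddings act on the other fields by switching neurons on and off. With $t$ heavy fields, a neuron in the second hidden layer has $\gamma^t$ independent switches, whereas one in the first has only $O(\gamma)$. The $\gamma^t$ switches make embeddings of squared norm $D/\gamma^t$ useful, and the budget allows $\gamma^{t+1}$ of those in each remaining field. The resulting grid has $\gamma^t\gamma^{(t+1)(q-t)}$ entries. Equating this number with $D$ gives the exponent.

For the upper bound, we must show that further layers cannot repeat this amplification. Under weight decay, all neurons of a layer lie in one ellipsoid, determined by the preceding layers. We enclose that ellipsoid in a set of low complexity which can be specified with $\widetilde O(D)$ bits. Since the loss is bounded, these bits are paid for once per layer, regardless of the number of neurons. □

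### 3.2. Sample Complexity with Weighted Embeddings

**Theorem 3.3.** *Let $2^L\sqrt n\le\mathcal M\le n^{(q+1)/2}$ and $\widetilde D=\mathcal M\sqrt n+\mathcal M^2/n$.*

*(a) If $N\ge3n\ln(qn/\delta)$, then with probability at least $1-\delta$,*

$$\widehat{\mathfrak R}(\mathrm l\circ\widetilde{\mathcal N}_{q,L}(\mathcal M))\le C_{q,L}\sqrt{\widetilde D/N}.$$

*(b) A set of $\gtrsim\widetilde D$ entries is shattered by encodings which belong to $\widetilde{\mathcal N}_{q,L}(\mathcal M)$ for every choice of marginals. Hence the excess risk lower bound of Theorem 3.1(b) holds with $\widetilde D$ in place of $D$.*

For $q=2$, both $D$ and $\widetilde D$ are of order $\mathcal M\sqrt n$ throughout this range. For $q\ge3$ and $\mathcal M=n$, we have $\widetilde D\asymp n^{3/2}$ but $D\ge n^{5/3}$, and the exponent of $D$ tends to $2$ as $q$ grows.

### 3.3. Other Constraints on the Network

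For matrices, the upper bound uses very little about the network.

**Proposition 3.4.** *Let $q=2$. Let $\mathcal H$ be a family of real functions on Euclidean spaces which is closed under precomposition with linear maps of spectral norm at most $1$. Suppose that any $N'\le N$ points $x_o\in\mathbb R^{4n}$ satisfy*

$$\mathbb E_\sigma\sup_{h\in\mathcal H}\Big|\sum_o\sigma_oh(x_o)\Big|\le R\sqrt{N'}\max_o\|x_o\|.$$

*Let $\mathcal G$ consist of the predictors $h(x(\xi))$ with $h\in\mathcal H$ and $\sum_{f,z}\|u_{f,z}\|^2\le B^2$, and put $\mathcal M=RB\ge1$. Then $\widehat{\mathfrak R}(\mathrm l\circ\mathcal G)\lesssim\sqrt{\mathcal M\sqrt n/N}$.*

This applies to the class $\mathcal N_{0,\mathrm W,\mathrm c}$ of Ledent & Alves (2024) when its first reference matrix $M^1$ is zero. Multiplying the first layer by a contraction increases neither its spectral norm nor its row norms. In their notation, $B=s_0c\sqrt n$, and $R=\widetilde O(\mathrm{R_W})$ by Theorem 3.3 of Bartlett et al. (2017) and Dudley's integral. The sample complexity is therefore $\widetilde O(n\,s_0c\,\mathrm{R_W})$, with the hidden widths appearing only in logarithms.

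For tensors, the choice of constraint matters. Let $\mathcal F_1$ be the linear forms of norm at most $1$, and let $\mathcal F_{l+1}$ be the absolutely convex hull of $\rho\circ\mathcal F_l$. The *path norm class* consists of the predictors $g(x(\xi))$ with $g\in\mathcal F_L$ and $\sum_{f,z}\|u_{f,z}\|^2\le\mathcal M^2$. It contains $\mathcal N_{q,L}(\mathcal M)$ by (3) below.

**Proposition 3.5.** *For $L=q$ and $\mathcal M\le n$, the path norm class shatters $\gtrsim\mathcal M^{2-2/2^q}$ entries.*

Since $2^q>\lfloor(q+2)^2/4\rfloor$ for $q\ge3$, this exceeds $D$ polynomially at $\mathcal M=n$.

## 4. Conclusion

We determined the distribution-free sample complexity of neural encodings under weight decay. For matrices, it is of order $nr$ at every width, with or without weighting. With three or more fields, a few large embeddings can create polynomially more capacity, and weighting removes this excess. The excess depends on whether the network has one hidden layer or more, but not otherwise on its depth.

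The bounds match up to logarithmic factors and constants depending on $q$ and $L$. They concern the function classes and do not describe which solutions gradient descent selects.

## A. Generalization Results

This section proves the upper bounds, using the tools of Appendix C. For $A\subset\mathbb R^N$, write

$$\mathcal R(A)=N^{-1/2}\,\mathbb E_\sigma\sup_{a\in A}|\langle\sigma,a\rangle|,\qquad\|a\|_N=N^{-1/2}\|a\|,$$

so that $\widehat{\mathfrak R}\le\mathcal R/\sqrt N$. Generalization bounds follow from bounds on $\widehat{\mathfrak R}$ by the usual symmetrization theorem (e.g., Ledent & Alves, 2024, Theorem F.11).

Pad the embeddings with zeros so that concatenation becomes summation, and stack them as the $qn$ rows of a table $E$. Then $x(\xi)=E^\top e(\xi)$, where $e(\xi)\in\{0,1\}^{qn}$ has $q$ ones. By homogeneity, we may assume that the parameters $\theta$ satisfy $\|W_l\|_{\mathrm{Fr}}\le1$ for all $l$ and $\|E\|_{\mathrm{Fr}}\le\mathcal M$.

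Let $\phi_0(x)=x$ and $\phi_l=\rho(W_l\phi_{l-1})$. The neurons available at layer $l$ form the set

$$\mathcal P_l(\theta)=\{\langle w,\phi_{l-1}(\cdot)\rangle:\|w\|\le1\}.$$

They are $1$-Lipschitz and vanish at $0$, and the network itself belongs to $\mathcal P_L(\theta)$. Let $\mu_i$ be the norm of row $i$ of $W_l$, and let $g_i\in\mathcal P_l(\theta)$ correspond to the normalized row. Then

$$\mathcal P_{l+1}(\theta)=\Big\{\sum_iw_i\mu_i\,\rho(g_i):\|w\|\le1\Big\},\qquad\sum_i\mu_i^2\le1. \tag{3}$$

In particular, $\sum_i|w_i\mu_i|\le1$. By Lemma C.1(i) and (ii), each layer at most doubles the complexity. Thus, for fixed $e_o\in\{0,1\}^{qn}$ with at most $q$ ones,

$$\mathcal R\big(\{(g(E^\top e_o))_o:\theta,\ g\in\mathcal P_l(\theta)\}\big)\le2^{l-1}\sqrt q\,\mathcal M. \tag{4}$$

### A.1. Proof of Theorem 3.1(a)

We show that the loss vectors have $\mathcal R\lesssim\sqrt D$. If $D=\mathcal M^2$, this follows from (4). If $D=n^q$, it follows from Lemma C.1(iv), since the predictions are functions of $\xi$ bounded by $\mathcal M$.

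Assume from now on that $D<\min(\mathcal M^2,n^q)$, and put $\gamma=\mathcal M^2/D>1$. Then $D\ge\mathcal M\sqrt n\ge n$. Substituting $\mathcal M^2=\gamma D$, the inequality $D\ge D_\tau$ reads

$$\gamma^\tau\min(n,\gamma^{\tau+1})^{q-\tau}\le D. \tag{5}$$

So (5) holds for all admissible $\tau$. The case $\tau=1$, together with $D<n^q$, gives $\gamma\le n$ and $\gamma^q\le D$. Hence (5) also holds for $\tau=0$ and $\tau=q$.

**Step 1: sorting the embeddings.** Split the class into $(n!)^q$ subclasses according to the order of the embedding norms in each field. By Lemma C.1(iii), this costs $\sqrt{2qn\ln n}\lesssim\sqrt D$. Fix a subclass and relabel the values so that $\|u_{f,z}\|^2\le\mathcal M^2/z$.

For an entry $\xi$, define

$$T=\{f:\xi_f\le\gamma\},\qquad\tau=\begin{cases}\min(|T|,1)&L=2,\\|T|&L\ge3,\end{cases}\qquad S=\{f:\xi_f\le\gamma^{\tau+1}\}\supset T.$$

There are at most $3^q$ pairs $(T,S)$, and the complexity of the sample is at most the sum of the complexities of the corresponding subsamples. We may therefore assume that all observations share one pair.

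Let $V_S\subset\mathbb R^N$ be the space of vectors whose coordinate $o$ depends only on $(\xi^o_f)_{f\in S}$. With $k=\min(n,\gamma^{\tau+1})\ge\gamma$, inequality (5) gives

$$\dim V_S\le\gamma^{|T|}k^{|S|-|T|}\le\gamma^\tau k^{|S|-\tau}\le D/k^{q-|S|}.$$

If $S=[q]$, the predictions lie in $V_S$ and Lemma C.1(iv) finishes the proof. Otherwise,

$$\dim V_S\le D/\gamma. \tag{6}$$

Let $x_o=x(\xi^o)$. Obtain $x_o^T$ and $x_o^S$ by setting to zero the fields outside $T$ and outside $S$, respectively. The sorting gives

$$\|x_o^S-x_o^T\|\le\alpha:=\sqrt{qD},\qquad\|x_o-x_o^S\|\le\beta:=\sqrt{qD/\gamma^\tau}\le\alpha. \tag{7}$$

For a function $g$, write $g^T,g^S,g^\circ\in\mathbb R^N$ for its values at the points $x_o^T$, $x_o^S$ and $x_o$.

**Step 2: describing the layers.** We partition the parameters into groups, with $\ln(\#\text{groups})\lesssim D$. For a group $\Theta$, let

$$\mathcal Q_l=\{g^S-g^T:\theta\in\Theta,\ g\in\mathcal P_l(\theta)\},\qquad\mathcal L_l=\{g^\circ-g^S:\theta\in\Theta,\ g\in\mathcal P_l(\theta)\}.$$

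The partition will ensure that every group satisfies

$$\mathcal R(\mathcal L_1)\lesssim\sqrt D\qquad\text{and}\qquad\mathcal R(\mathcal Q_l)\lesssim\sqrt D\quad(1\le l\le L-1). \tag{8}$$

First group the tables by Lemma C.2, with $\eta^2=D$. The logarithm of the number of groups is at most $1+32qn\mathcal M^2/D\le1+32qD$. By (7) and the same lemma, $\mathcal L_1$ and $\mathcal Q_1$ have complexity at most $\alpha+\sqrt{qD}$.

Now let $2\le l\le L-1$, and consider

$$A_l=\{\rho(g^S)-\rho(g^T):\theta,\ g\in\mathcal P_{l-1}(\theta)\}\subset V_S,$$

where $\theta$ ranges over the sorted subclass. Its elements satisfy $\|a\|_N\le\alpha$ by (7), and $\mathcal R(A_l)\lesssim\mathcal M$ by (4). For each fixed $\theta$, identity (3) shows that $\{g^S-g^T:g\in\mathcal P_l(\theta)\}$ is an $A_l$-ellipsoid in the sense of Lemma C.3.

Apply that lemma with $\varepsilon^2=\gamma$. Each of these ellipsoids lies in a member $K$ of a family $\mathcal K_l$, and by (6),

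$$\ln|\mathcal K_l|\lesssim\mathcal M^2/\gamma=D,\qquad\mathcal R(K)\lesssim\alpha+\sqrt{\gamma\dim V_S}\lesssim\sqrt D.$$

Refining the partition by a choice of $K$ at each layer gives (8). Fix a group $\Theta$.

**Step 3: clipping the large components.** Let $[\cdot]_\beta$ denote clipping to $[-\beta,\beta]$. For $l\le L-1$, put

$$\mathcal C_l=\{[g^S]_\beta:\theta\in\Theta,\ g\in\mathcal P_l(\theta)\}.$$

The corresponding vectors $g^T$ are bounded by $\mathcal M$ and lie in a fixed subspace of dimension at most $q\gamma^\tau$. For $L\ge3$, this holds because they depend only on $(\xi_f)_{f\in T}$. For $L=2$, only $l=1$ occurs, and $g^T$ is a sum of functions of the individual fields in $T$.

Write $g^S=g^T+(g^S-g^T)$. Lemma C.1(iv) and (8) give

$$\mathcal R(\mathcal C_l)\lesssim\sqrt D+\beta\sqrt{q\gamma^\tau}\lesssim\sqrt D. \tag{9}$$

**Step 4: propagating the small components.** For $b\in\mathbb R$ and $|\Delta|\le\beta$, we have

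$$\rho(b+\Delta)-\rho(b)=\rho([b]_\beta+\Delta)-\rho([b]_\beta).$$

Indeed, both sides equal $\Delta$ when $b>\beta$, and both vanish when $b<-\beta$. By (7), the identity applies coordinatewise with $b=g_i^S$ and $\Delta=g_i^\circ-g_i^S$.

By (3), $\mathcal L_{l+1}$ therefore lies in the absolutely convex hull of $\rho(\mathcal C_l+\mathcal L_l)-\rho(\mathcal C_l)$. Hence

$$\mathcal R(\mathcal L_{l+1})\le2\mathcal R(\mathcal L_l)+4\mathcal R(\mathcal C_l).$$

With (8) and (9), this yields $\mathcal R(\mathcal L_L)\lesssim\sqrt D$.

**Step 5: composing with the loss.** Each prediction vector is the sum of some $g^S\in V_S$, bounded by $\mathcal M$, and an element of $\mathcal L_L$. By (6) and Lemma C.1(iv), the loss vectors of the group have $\mathcal R\lesssim\sqrt D$. They take values in $[0,1]$, so by Lemma C.1(iii) the union over groups adds $\lesssim\sqrt D$. □

### A.2. Proof of Theorem 3.3(a)

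Normalize so that $\|W_l\|_{\mathrm{Fr}}\le1$ and the weighted norm of the embeddings is at most $\mathcal M$. Since $n\tilde p_{f,z}\ge\frac12$, we have $\|E\|_{\mathrm{Fr}}^2\le2\mathcal M^2$.

By the multiplicative Chernoff bound, an empirical marginal exceeds $4\tilde p_{f,z}$ with probability at most $e^{-2N\tilde p_{f,z}/3}\le e^{-N/(3n)}$. So with probability at least $1-\delta$, every table in the class satisfies $\frac1N\sum_o\|x(\xi^o)\|^2\le4\mathcal M^2/n$.

Apply Lemma C.2 with $\eta^2=\mathcal M\sqrt n$. There are at most $2\exp(64q\mathcal M\sqrt n)$ groups. In each group, the first layer has complexity at most $2\mathcal M/\sqrt n+\eta\sqrt q$. By (3), each further layer at most doubles it. Lemma C.1(ii) and (iii) complete the proof. □

### A.3. Proof of Proposition 3.4

Apply Lemma C.2 with $\eta^2=B\sqrt n/R$, which gives at most $2\exp(64\mathcal M\sqrt n)$ groups. Fix a group, and let $P$ and $P_0$ be as in that lemma. The polar decomposition gives $E^\top=OP$ with $\|O\|\le1$. Therefore

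$$x(\xi)=\tfrac1{\sqrt2}\,O\,\big[\,I,\ \eta^{-1}(P-P_0)\big]\,\psi(\xi),\qquad\psi(\xi)=\sqrt2\,\big(P_0e(\xi),\ \eta\,e(\xi)\big)\in\mathbb R^{4n}.$$

The matrix in front of $\psi$ is a contraction. Thus every predictor in the group has the form $h\circ\psi$ with $h\in\mathcal H$, for one fixed map $\psi$.

At most $B^2/\eta^2$ columns of $P_0$ have norm greater than $\eta$. The corresponding values occur in at most $nB^2/\eta^2=\mathcal M\sqrt n$ entries. The hypothesis with $N'=1$ bounds all predictions by $2R(B+\eta)$. By Lemma C.1(iv), the observations at these entries have loss complexity $\lesssim(\mathcal M\sqrt n)^{1/2}$.

At all other entries, $\|\psi(\xi)\|\le\sqrt{12}\,\eta$. These observations contribute at most $1+2\sqrt{12}\,R\eta$, where $R\eta=(\mathcal M\sqrt n)^{1/2}$. Lemma C.1(iii) completes the proof. □

## B. Lower Bounds

### B.1. A Common Decoder

Consider a grid of entries $(h,v)\in[H]\times\{0,1\}^b$. Let $K=2^b$ and $\chi_s(v)=(-1)^{\langle s,v\rangle}$ for $s\in\{0,1\}^b$. For a labeling $Y$ of the grid, put

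$$c_s(h)=\frac1{\lambda\sqrt K}\sum_vY(h,v)\chi_s(v),\qquad\lambda=\sqrt{2\ln(8qHK)}.$$

By Hoeffding's inequality, at least three quarters of the labelings satisfy $|c_s(h)|\le1$ for all $s$ and $h$. By the Sauer–Shelah lemma, these labelings shatter at least $HK/2$ entries. It suffices to realize them.

We use the familiar sawtooth construction of parities. Let

$$\mathrm{tri}(y)=\rho(y)-\rho(-y)+2\sum_{j=1}^b(-1)^j\rho(y-2j+1).$$

Then $\mathrm{tri}(2j+c)=(-1)^jc$ for $|c|\le1$ and $j=0,\dots,b$. Fourier inversion gives

$$Y(h,v)=\frac\lambda{\sqrt K}\sum_s\mathrm{tri}\big(2\langle s,v\rangle+c_s(h)\big). \tag{10}$$

Suppose that the constant $1$, each bit of $v$ and each $c_s(h)$ can be read from some layer by a linear form of norm $\lesssim1$. Then (10) uses $K(b+2)$ further neurons, each with input weights of norm $\lesssim1$ and an output weight of size at most $2\lambda/\sqrt K$. So **two more matrices, with product of Frobenius norms $\lesssim\sqrt K$, compute $Y$.**

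Extra layers can be appended using $y=\rho(y)-\rho(-y)$, at the cost of a factor $2$ each.

### B.2. Four Constructions

All sizes below are powers of two. Unused fields are held fixed, and unused values have zero embeddings. The *code* of a value is its binary expansion. The fields which make up $v$ are embedded by their codes. The *cost* of an encoding is the left side of (1).

**(I) Coefficients in the embeddings.** Let $H,K\le n$. Field 1 carries $h$, with embedding $(1,(c_s(h))_s)$, and field 2 carries $v$. Then $\|E\|_{\mathrm{Fr}}^2\lesssim HK$. We shatter $HK/2$ entries with $L=2$ and squared cost $\lesssim HK^2$. Each embedding has squared norm at most $K+1$.

**(II) Coefficients in the first layer.** Let $H=\gamma\le n$ and $k\le\min(n,\gamma^2)$. Field 1 carries $h$, with embedding $(1,\sqrt\gamma\,\mathbf e_h)$, where $\mathbf e_h$ is a basis vector. The other fields have $k$ values each and make up $v$.

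Each $c_s$ is a linear form of norm at most $1$, and $\|E\|_{\mathrm{Fr}}^2\lesssim\gamma^2$. We shatter $\gamma k^{q-1}/2$ entries with $L=2$ and squared cost $\lesssim\gamma^2k^{q-1}$.

**(III) Coefficients in the second layer.** Let $\gamma\le n$, $H=\gamma^t=2^{b'}$ and $k\le\min(n,\gamma^{t+1})$. The first $t$ fields have $\gamma$ values each, and their codes form $h\in\{0,1\}^{b'}$. Embed them as $\sqrt H\,(1,\text{code})$. The other fields have $k$ values each and make up $v$. Then $\|E\|_{\mathrm{Fr}}^2\lesssim\gamma H+k\lesssim\gamma^{t+1}$.

For each $s'\in\{0,1\}^{b'}$, the first hidden layer contains the $b'+2$ neurons of the sawtooth $\chi_{s'}(h)=\mathrm{tri}(2\langle s',h\rangle+1)$. Each has input weights of norm $\lesssim H^{-1/2}$. Another $b+1$ neurons copy $v$ and the constant $1$. Thus $\|W_1\|_{\mathrm{Fr}}\lesssim1$.

By Parseval's identity, $c_s=\sum_{s'}\hat c_s(s')\chi_{s'}$ with $\sum_{s'}\hat c_s(s')^2\le1$. Distinct parities use disjoint neurons, so $c_s$ is a linear form of norm at most $2\sqrt{b'+2}$ in this layer. We shatter $\gamma^tk^{q-t}/2$ entries with $L=3$ and squared cost $\lesssim\gamma^{t+1}k^{q-t}$.

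**(IV) Constant coefficients.** Let $H=1$. All fields have $k\le n$ values and make up $v$, with a coordinate $1$ appended in field 1. We shatter $k^q/2$ entries with $L=2$, embeddings of norm $\lesssim1$ and $\prod_l\|W_l\|_{\mathrm{Fr}}^2\lesssim k^q$.

### B.3. Proofs of Theorems 3.1(b) and 3.3(b)

**Unweighted class.** We first allow a cost of $\Lambda\mathcal M$, where $\Lambda$ is polylogarithmic in $n$. Rounding sizes down to powers of two loses only constant factors.

If $\mathcal M\le\sqrt n$, use (I) with $K=1$ and $H\asymp\mathcal M^2$. If $\sqrt n\le\mathcal M\le n$, then (I) with $H\asymp n$ and $K\asymp\mathcal M/\sqrt n$ gives the term $\mathcal M\sqrt n$. For $\mathcal M\ge n$, this term is at most $D_1$.

For an admissible $t$, let $\gamma\in[1,n]$ solve

$$\gamma^{t+1}\min(n,\gamma^{t+1})^{q-t}=\min(\mathcal M^2,n^{q+1}).$$

Use (II) or (III) with $k=\min(n,\gamma^{t+1})$. The grid has $\mathcal M^2/\gamma=D_t$ entries if $\mathcal M^2\le n^{q+1}$, and $n^q$ entries otherwise. Altogether, we shatter a constant multiple of $D$ entries.

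Now apply this with $\mathcal M/\Lambda$ in place of $\mathcal M$, which decreases $D$ by a factor of at most $\Lambda^2$. If $\mathcal M/\Lambda<1$, it suffices to shatter one entry, which costs $1$.

**Weighted class.** For any marginals, the squared weighted norm of the table is at most $qn\max_{f,z}\|u_{f,z}\|^2$. So (I) with $H\asymp n$ has squared weighted cost $\lesssim nK^2$, and (IV) has squared weighted cost $\lesssim nk^q$.

Use (I) with $K\asymp\mathcal M/\sqrt n$ when $\mathcal M\le n^{3/2}$, and (IV) with $k^q\asymp\mathcal M^2/n$ otherwise. Remove $\Lambda$ as before. If $\mathcal M/\Lambda<\sqrt n$, scalar embeddings $\pm1$ in field 1 suffice, since they shatter $n$ entries at cost $2^{L-1}\sqrt n$.

**From shattering to excess risk.** This is the standard argument of Assouad. Sample uniformly from $D'$ shattered entries. Let $y=\pm1$ have conditional mean $\epsilon Y(\xi)$, where $Y$ is a uniformly random labeling and $\epsilon=\frac14\min(1,\sqrt{D'/N})$. For the loss $\frac12|[z]_1-y|$, the excess risk of a predictor $\widehat\Psi$ is

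$$\frac\epsilon{2D'}\sum_\xi\big(1-Y(\xi)[\widehat\Psi(\xi)]_1\big).$$

Flipping one value of $Y$ changes the law of the sample by a Kullback–Leibler divergence of at most $4N\epsilon^2/D'\le\frac14$. Pinsker's inequality gives $\mathbb E\,Y(\xi)[\widehat\Psi(\xi)]_1\le\frac12$. Hence the expected excess risk is at least $\epsilon/4$ for some $Y$. □

### B.4. Proof of Proposition 3.5

Let $\gamma$ be the largest power of two with $\gamma^{2^{q-1}}\le\mathcal M$. Give field $f$ a total of $k_f=\gamma^{2^{f-1}}\le n$ values. With $\Pi_f=k_1\cdots k_f$, we have $k_f=\gamma\Pi_{f-1}$. Embed field 1 as $k_1^{-1/2}\mathbf e_z$ and each other field as $k_f^{-1/2}(1,\text{code})$. Then $\|E\|_{\mathrm{Fr}}\lesssim1$.

Identify values with their codes, and let $\lambda=\sqrt{2\ln(8q\Pi_q)}$. For $1\le f\le q$, define the partial Fourier transforms

$$c_{s_{f+1},\dots,s_q}(\xi_1,\dots,\xi_f)=\frac1\lambda\sqrt{\frac{\Pi_f}{\Pi_q}}\sum_{\xi_{f+1},\dots,\xi_q}Y(\xi)\prod_{j>f}\chi_{s_j}(\xi_j).$$

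By Hoeffding's inequality, all $q\Pi_q$ of these numbers lie in $[-1,1]$ for at least three quarters of the labelings. For such labelings and $f\ge2$,

$$c_{s_{f+1},\dots,s_q}=k_f^{-1/2}\sum_{s_f}\mathrm{tri}\big(2\langle s_f,\xi_f\rangle+c_{s_f,\dots,s_q}\big).$$

We show by induction that the transforms at level $f$ are realized in $m_f\mathcal F_f$, where $m_f\lesssim\sqrt{\gamma\Pi_f}$. For $f=1$, take $m_1=k_1=\sqrt{\gamma\Pi_1}$. For $f\ge2$, the bits and the constant of field $f$ are nonnegative, so they are realized in $\sqrt{k_f}\,\mathcal F_l$ for every $l$. The displayed identity then gives

$$m_f\lesssim\sqrt{k_f}\big(m_{f-1}+\sqrt{k_f}\big)\lesssim\sqrt{\gamma\Pi_f}.$$

At level $q$ the transform is $Y/\lambda$, and $m_q\lesssim\mathcal M$. By the Sauer–Shelah lemma, at least $\Pi_q/2\asymp\mathcal M^{2-2/2^q}$ entries are shattered. Move the factor $\lambda m_q$ into the table and remove the logarithms as in Section B.3. □

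## C. Important Tools

The first lemma collects standard facts. Part (iv) is a version of Lemma E.3 of Ledent & Alves (2024).

**Lemma C.1.** *Let $\varphi$ act on $\mathbb R^N$ coordinatewise through $1$-Lipschitz functions $\varphi_o$.*

*(i) $\mathcal R$ is subadditive under Minkowski sums and unchanged by absolutely convex hulls. Moreover, $\mathcal R(\{Fw:\|w\|\le1\})\le\|F\|_{\mathrm{Fr}}/\sqrt N$.*

*(ii) $\mathcal R(\varphi(A))\le2\mathcal R(A)+\max_o|\varphi_o(0)|$.*

*(iii) If $A_1,\dots,A_J\subset[-\beta,\beta]^N$, then $\mathcal R(\bigcup_jA_j)\le\max_j\mathcal R(A_j)+\beta\sqrt{2\ln J}$.*

*(iv) If $|\varphi_o|\le\beta$ and $V$ is a subspace, then*

$$\mathcal R\big(\varphi((V\cap[-M,M]^N)+A)\big)\le2\mathcal R(A)+1+\beta+\beta\sqrt{2\dim V\,\ln(1+2M\sqrt N)}.$$

*Proof.* Part (i) follows from the definition and Jensen's inequality. Part (ii) is the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12). In (iii), each normalized supremum has bounded differences $2\beta/\sqrt N$, so it is subgaussian with variance proxy $\beta^2$.

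For (iv), cover $V\cap[-M,M]^N$ in the supremum norm at radius $N^{-1/2}$, using at most $(1+2M\sqrt N)^{\dim V}$ points. Passing to this cover changes $\mathcal R$ by at most $1$. Apply (ii) at each point of the cover, and then apply (iii). □

The next lemma is a case of the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986). We recall its Gaussian shift proof from Ledoux & Talagrand (1991).

**Lemma C.2** (Covering the embedding tables)**.** *Any set of tables with $qn$ rows and $\|E\|_{\mathrm{Fr}}\le B$ can be split into at most $2\exp(32qnB^2/\eta^2)$ groups with the following property. Each group has a member $E_0$ such that all its members $E$ satisfy $\|P-P_0\|\le\eta$, where $P=(EE^\top)^{1/2}$ and $P_0=(E_0E_0^\top)^{1/2}$. Consequently, for vectors $e_o$ with $\|e_o\|^2\le q$,*

$$\mathcal R\big(\{(\langle w,E^\top e_o\rangle)_o:E\text{ in the group},\ \|w\|\le1\}\big)\le\Big(\frac1N\sum_o\|E_0^\top e_o\|^2\Big)^{1/2}+\eta\sqrt q.$$

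*Proof.* Put $\nu=qn$. A standard Gaussian $\nu\times\nu$ matrix has expected spectral norm at most $2\sqrt\nu$. So $\Omega=\{X:\|X\|\le4\sqrt\nu\}$ has Gaussian measure at least $\frac12$. By symmetry, any translate $\Omega+X$ has measure at least $\frac12e^{-\|X\|_{\mathrm{Fr}}^2/2}$.

If some matrices $P$ are pairwise more than $\eta$ apart, the translates $\Omega+8\sqrt\nu P/\eta$ are disjoint. There are thus at most $2e^{32\nu B^2/\eta^2}$ such matrices. A maximal separated set provides the representatives.

For the last claim, write $Ew=Pw'=P_0w'+(P-P_0)w'$ with $\|w'\|\le1$. Apply Lemma C.1(i) to both terms, and use $\|P_0e_o\|=\|E_0^\top e_o\|$. □

The last lemma is the step which distinguishes weight decay from the path norm. It combines chaining with the spectral approximation of kernels by sampled features (Bach, 2017; Avron et al., 2017). An *$A$-ellipsoid* is a set $\{\sum_iw_i\mu_ia_i:\|w\|\le1\}$ with finitely many $a_i\in A$ and $\sum_i\mu_i^2\le1$.

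**Lemma C.3** (Compressing a layer)**.** *Let $A$ lie in a subspace $V\subset\mathbb R^N$, with $\|a\|_N\le\alpha$ for all $a\in A$. Let $\varepsilon>0$ and $J=\max(0,\lceil\log_2(\alpha/\varepsilon)\rceil)$. There is a family $\mathcal K$ of sets such that every $A$-ellipsoid lies in some $K\in\mathcal K$, and*

$$\ln|\mathcal K|\le CJ\ln^2(2N)\frac{\mathcal R(A)^2}{\varepsilon^2},\qquad\max_{K\in\mathcal K}\mathcal R(K)\le5\alpha+(2J+1)\,\varepsilon\sqrt{\dim V},$$

*where $C$ is an absolute constant.*

*Proof.* Let $B_2$ denote a Euclidean unit ball and let $B_V=\{v\in V:\|v\|_N\le1\}$. Then $\mathcal R(B_V)\le\sqrt{\dim V}$.

**Chaining.** Put $\alpha_j=2^{-j}\alpha$. For $1\le j\le J$, choose a maximal $\alpha_j$-separated subset of $A$ in $\|\cdot\|_N$. Let $\pi_j(a)$ be a nearest point to $a$ in this subset, and let $\pi_0(a)=0$.

Gaussian complexity exceeds Rademacher complexity by a factor of at most $C\sqrt{\ln(2N)}$. By Sudakov's inequality, the increments $d_j(a)=\pi_j(a)-\pi_{j-1}(a)$ therefore range over a set $\mathcal D_j\subset V$ with

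$$\ln|\mathcal D_j|\le C\ln(2N)\,\mathcal R(A)^2/\alpha_j^2,\qquad\|d_j(a)\|_N\le3\alpha_j.$$

Consider an $A$-ellipsoid. Enlarging it if necessary, assume $\sum_i\mu_i^2=1$. Let $F_j$ have columns $\mu_id_j(a_i)$. Since $\|a-\pi_J(a)\|_N\le\varepsilon$ and $\sum_i|w_i\mu_i|\le1$, the ellipsoid lies in $\sum_{j=1}^JF_jB_2+\varepsilon B_V$.

**Sampling.** We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. The average of $m$ i.i.d. positive semidefinite matrices of size at most $N$, with mean $I$ and norm at most $\Gamma$, fails to dominate $I/2$ with probability at most $Ne^{-m/(8\Gamma)}$.

Work in $V$, and put $\Sigma=F_jF_j^\top+N\varepsilon^2I$. Let $d$ equal $d_j(a_i)$ with probability $\mu_i^2$. The matrix

$$\Sigma^{-1/2}(dd^\top+N\varepsilon^2I)\Sigma^{-1/2}$$

has mean $I$. Its norm is at most $1+9\alpha_j^2/\varepsilon^2\le13\alpha_j^2/\varepsilon^2$, because $\alpha_j>\varepsilon/2$.

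Take $m_j=\lceil104\ln(2N)\alpha_j^2/\varepsilon^2\rceil$. Then there exist $d^1,\dots,d^{m_j}\in\mathcal D_j$ such that $\widehat F_j=m_j^{-1/2}[d^1,\dots,d^{m_j}]$ satisfies

$$F_jF_j^\top\preceq2\big(\widehat F_j\widehat F_j^\top+N\varepsilon^2I\big).$$

Comparing support functions gives $F_jB_2\subset\sqrt2(\widehat F_jB_2+\varepsilon B_V)$. The ellipsoid therefore lies in

$$K=\sqrt2\sum_{j=1}^J\widehat F_jB_2+(2J+1)\varepsilon B_V.$$

**Counting.** By Lemma C.1(i), $\mathcal R(\widehat F_jB_2)\le3\alpha_j$, which gives the bound on $\mathcal R(K)$. The set $K$ is determined by the sampled increments. Hence

$$\ln|\mathcal K|\le\sum_{j=1}^Jm_j\ln|\mathcal D_j|\le CJ\ln^2(2N)\,\mathcal R(A)^2/\varepsilon^2.\qquad\square$$
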